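# Sparse Relational GNNs Compute All of Three-Variable Counting Logic

Claude

*Autonomous unpublished manuscript*

## Abstract

The architecture R-GNN[$t$] was designed to give general policies access to three-variable features without exchanging messages over all triples of objects. The expressivity theorem stated for it covers only joins, an existential fragment of the logic $C_3$ without counting, and it fails for some joins with negated atoms.

In this work, we replace that theorem by one for the whole of $C_3$. For every sentence of quantifier depth $q$, one network in R-GNN[$q+4$], with smooth-maximum aggregation and the usual additive readout, outputs its exact truth value on all finite structures. Formulas with free variables are decoded from three pair embeddings and the same readout. ReLU units suffice in the absence of counting quantifiers, and gated ReLU units suffice in general. We also determine exactly which $C_3$ formulas a pair embedding computes by itself, and show that $t=q$ is enough for them. Finally, $t$ cannot be less than $q$, the gates cannot be dropped, and in ReLU networks the smooth maximum cannot be replaced by a sum or a maximum.

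## Introduction

A general policy has to act in all instances of a planning domain. When the policy is greedy in a learned value function, one fixed network must therefore evaluate the relevant logical features on states of every size. Networks that embed single objects are tied to two-variable counting logic, $C_2$. This is too weak for domains like Logistics, where binary relations must be composed (Ståhlberg, Bonet, and Geffner 2022).

Ståhlberg, Bonet, and Geffner (2025) address the problem with R-GNN[$t$], which embeds pairs of objects and composes them within a radius controlled by $t$. Their main theorem states that the pair embeddings can compute any finite collection of *$C_3$-relational joins*, with $t$ equal to the quantifier depth. Joins are built from binary atoms and their negations by conjunction, disjunction, and the rule $\exists z[\varphi(x,z)\land\psi(y,z)]$. They have no equality, universal quantifiers, or counting.

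The obstacle to going further is that messages pass only between nearby objects, while negation lets a formula speak about distant ones. As we will see, this already invalidates the theorem for a join with one quantifier. The obstacle could be removed by connecting all triples of objects, but that is the cubic cost that R-GNN[$t$] was meant to avoid.

In this paper, we show that no additional messages are needed. The single sum that the architecture takes after its last layer can carry all the global information that a $C_3$ formula requires. We prove three results.

1. Every $C_3$ formula $\varphi(x,y)$ of depth $q$ can be decoded exactly from the output of a network in R-GNN[$q+4$]. Every $C_3$ sentence is computed by the value function itself (Theorem 2).
2. A $C_3$ formula is computed in the original sense, by a pair embedding alone, iff it is invariant under disjoint unions and constant on disconnected pairs. The original bound $t=q$ holds for all such formulas (Theorem 4).
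3. The bound $t=q$ is optimal, and $t=q+4$ is optimal up to the additive constant. The choices of aggregation and units in the first result are supported by lower bounds (Theorem 5).

We begin with related work, background, and an example. We then state the theorems, prove a normal form for $C_3$, and compile it into networks. The last sections treat local formulas and the limits of the model.

## Related Work

**GNNs and $C_k$ logics.** Dense pair models match $C_3$ in their power to distinguish graphs (Cai, Fürer, and Immerman 1992; Maron et al. 2019; Müller et al. 2024). Our concern is *uniform* expressivity, where one network serves all input sizes. The closest result of this type is due to Barceló et al. (2020). They compute $C_2$ either with global readouts between layers, or with one final readout and specially designed functions in place of ReLU layers. We borrow their device of assigning a coordinate to each intermediate result. Uniform logical characterizations have since been obtained for networks that aggregate over templates or homomorphisms (Luo and Virtema 2026; Schönherr et al. 2026). Our results instead concern unrestricted three-variable quantification in a network that only uses local triangles.

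**Sparse pair models.** Zhou et al. (2023) restrict the two-dimensional folklore Weisfeiler-Leman algorithm (2-FWL) to nearby pairs. They prove that short cycles can still be counted, and that each fixed radius is weaker than 2-FWL. Sparsifications along small separators keep the distinguishing power of 2-FWL, but remain dense within highly connected parts (DA-2-FWL 2026). Here the radius depends only on the formula.

**Locality.** Our normal form follows Gaifman (1982), whose proof distinguishes scattered sets from sets covered by a few balls. Variants preserve a notion of rank (Grohe and Schweikardt 2026), or use infinite Boolean combinations of counting sentences (Keisler and Lotfallah 2005). We need a finite normal form whose local parts use only compositions of binary relations, and whose global parts can be read from a sum. The reduction of three-variable quantification to composition goes back to Tarski and Givant (1987). Padding with disjoint copies is a standard tool for invariance theorems (Otto 2004).

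**Aggregation.** Counting classes by adding reciprocals of their sizes is a known device (Chazelle, Rubinfeld, and Trevisan 2005). Our networks use messages that depend on the receiver, as studied by Grohe and Rosenbluth (2024). Our lower bound for sums adapts the piecewise-polynomial argument of Rosenbluth, Tönshoff, and Grohe (2023).

## Background

We fix notation for states, formulas, and networks.

### Planning States and $C_3$

A state is a finite, nonempty structure $\mathcal A$ over a finite relational language $\sigma$. Predicates have positive arity, and the unary predicate $\mathrm{Obj}$ holds for all objects. Two objects are adjacent if they occur in a common true atom. We write $d(u,v)$ for the resulting distance, $B_\rho(u)$ for the ball of radius $\rho$ around $u$, and $\sqcup$ for disjoint union. Diameters of sets are measured with $d$.

Formulas of $C_3$ use the variables $x,y,z$, equality, Boolean connectives, and the quantifiers $\exists^{\ge m}$ for $m\ge1$. As with joins, $\sigma$ may have predicates of any arity, but those that occur in formulas have arity at most two. A formula is *counting-free* if $m=1$ in all its quantifiers. In $\varphi(x,y)$, either variable may be absent. We write $[\cdot]$ for the 0/1 truth value, and $|Z|_m$ for $\min(m,|Z|)$.

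### Parametric Relational GNNs: R-GNN[$t$]

The network works on atoms whose arguments are pairs of objects. Each true atom $p(o_1,\dots,o_n)$ gives an atom with the $n^2$ arguments $(o_i,o_j)$. For $t\ge1$ and $r=2^{t-1}$, there are also the atoms
$$\triangle\big((u,z),(z,v),(u,v)\big)\qquad\text{for } z\in B_r(u)\cap B_r(v).$$
This is the original definition, since its relation $R_t$ equals $\{d\le 2^{t-1}\}$. A pair is *active* if it occurs in an atom, that is, if $d(u,v)\le 2^t$.

Each pair $e$ starts with $\mathbf f_0(e)=0\in\mathbb R^k$. In each of $L$ layers, every atom sends one message per argument position. The messages are computed from the embeddings of all its arguments by an MLP associated with its predicate. The update is
$$\mathbf f_{i+1}(e)=\mathbf f_i(e)+\mathrm{MLP}_U\big(\mathbf f_i(e),\ \mathrm{agg}(\text{messages to } e)\big),$$
with weights shared across layers. Aggregation is componentwise, and returns $0$ if there are no messages. It is a sum, a maximum, or the *smooth maximum* $\log\sum_j e^{x_j}$ used in the implementations, whose temperature can be absorbed into the weights. With $\mathbf f=\mathbf f_L$, the readout and the value function are
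$$\mathbf s=\sum_o \mathbf f(o,o),\qquad V(\mathcal A)=\mathrm{MLP}(\mathbf s).$$

A network is *plain* if its message and update MLPs have one hidden layer of ReLU units. It is *gated* if the hidden units of $\mathrm{MLP}_U$ may also have the form $a\cdot\mathrm{ReLU}(b)$, for affine $a$ and $b$ (Shazeer 2020). The final MLP is always a ReLU MLP, of any depth, and arithmetic is exact. The Mish activation, used in the experiments with R-GNN[$t$], is treated in Corollary 14.

Following Ståhlberg, Bonet, and Geffner (2025), a network **computes** $\varphi(x,y)$ if there is a coordinate $j$ such that, in all structures, $\mathbf f(u,v)_j=1$ iff $\mathcal A\models\varphi(u,v)$.

## Example: Distant Objects

Consider the join
$$\exists z[\mathrm{Adj}(x,z)\land\neg \mathrm{Adj}(y,z)]$$
on a directed path $o_0\to\dots\to o_n$ with $n>2^t$. It is true for $(o_0,o_n)$ and false for $(o_n,o_0)$. Neither pair is active, so the two have the same embedding. Hence no network in R-GNN[$t$], for any $t$, computes this join, even on connected structures.

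A second formula shows how the readout can help. Suppose that every package and truck is in exactly one city, and let
$$\varphi(x)=\exists y\big[\mathrm{Pkg}(y)\land\neg\exists z(\mathrm{In}(x,z)\land \mathrm{In}(y,z))\big],$$
which says that some package is outside the city of truck $x$. If no city has packages, $\varphi$ is false. If two cities have packages, it is true. If exactly one does, the truck only has to inspect its own city.

The global information needed is thus the number of cities with packages. The readout yields this number if each package contributes $1/n$, where $n$ is the number of packages in its city. The smooth maximum provides $\log n$, and $\log(n+\varepsilon)-\log n$ is close to $\varepsilon/n$. We will show that counts of this kind suffice for every formula, however its quantifiers are nested.

## On the Expressivity of R-GNN[$t$]

The first example shows that a pair embedding cannot always be read in isolation. We allow the final MLP to see the two endpoints and the readout too.

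**Definition 1 (Decoding).** A network **decodes** $\varphi(x,y)$ if there is a ReLU MLP $H$ such that, for all structures $\mathcal A$ and objects $u,v$,
$$H\big(\mathbf f(u,v),\mathbf f(u,u),\mathbf f(v,v),\mathbf s\big)=[\mathcal A\models\varphi(u,v)].$$

**Theorem 2 (Computation of $C_3$).** *Let $\mathcal D$ be a finite collection of $C_3$ formulas $\varphi(x,y)$ of quantifier depth at most $q\ge1$. Some gated smooth-maximum network in R-GNN[$q+4$] decodes all of them. If $\mathcal D$ is counting-free, the network can be taken plain. For sentences, the decoder needs only $\mathbf s$. Hence any real function of the truth values of the sentences in $\mathcal D$ can be obtained as the value function $V$.*

Next we identify the formulas that need no decoder.

**Definition 3 (Local Formulas).** A formula $\varphi(x,y)$ is **local** if:

- (L1) for all structures $\mathcal A,\mathcal B$ and all $u,v$ in $\mathcal A$, we have $\mathcal A\models\varphi(u,v)$ iff $\mathcal A\sqcup\mathcal B\models\varphi(u,v)$; and
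- (L2) $\varphi$ has one and the same truth value on all pairs at infinite distance, in all structures.

For example, "$x$ and $y$ have at least two common successors, and every successor of $x$ is a successor of $y$" is local. It uses both counting and universal quantification.

**Theorem 4 (Formulas Computed by Pair Embeddings).** *For a $C_3$ formula $\varphi(x,y)$ of depth at most $q\ge1$, the following are equivalent:*

1. *$\varphi$ is computed in R-GNN[$t$] for some $t$, aggregation, and activation;*
2. *$\varphi$ is local;*
3. *$\varphi$ is computed by a gated smooth-maximum network in R-GNN[$q+2$], which can be taken plain if $\varphi$ is counting-free;*
4. *$\varphi$ is computed by a plain sum network in R-GNN[$q$].*

Finite collections of local formulas are handled by running the networks side by side.

**Theorem 5 (Limits).**

1. *For each $q\ge1$, some local counting-free formula of depth $q$ is neither computed nor decoded by any network in R-GNN[$t$] with $t<q$.*
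2. *Some counting-free sentence is not decoded by any plain network with sum or maximum aggregation, for any $t$.*
3. *Some $C_3$ formula is not decoded by any plain smooth-maximum network, for any $t$.*

The parameters $k$ and $L$ in Theorems 2 and 4 depend only on the formulas and on $\sigma$. They may be very large, and we claim no elementary bound on them. The parameter $t$ does not depend on the counting thresholds. There are $\sum_z|B_r(z)|^2$ triangle atoms, so for a fixed formula and bounded degree, the number of messages is linear in the number of objects.

## A Normal Form for $C_3$

Fix $r=2^{t-1}$. From now on, a *relation* assigns a set of pairs to each structure, and similarly for sets and functions. We identify a set $P$ with $\{(u,u):u\in P\}$, and write $\top$ for the relation $\{d\le2r\}$ of active pairs.

### Guarded Relations and Cases

**Definition 6 (Guarded Relations).** The **guarded** relations form the smallest class that:

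1. contains the unary predicates, the binary predicates, their converses, and $\{d\le1\}$;
2. with $X$ and $Y$, contains $X\cap Y$ and $\top\setminus X$; and
3. with $X$ and $Y$, contains for each $m\ge1$ the relation $X\circ_mY$ of pairs $(u,v)$ for which at least $m$ objects $z\in B_r(u)\cap B_r(v)$ satisfy $X(u,z)$ and $Y(z,v)$.

A guarded relation is *counting-free* if only $\circ_1$ is used to build it. A function on objects, or on active pairs, is *guarded* if it has finitely many values and its level sets are guarded. We use the following facts freely.

- (G1) Guarded relations are closed under union and converse. The relation $\{d\le i\}$ is guarded for $i\le2r$, by composing two halves of a path.
- (G2) For a guarded set $P$, the active pairs with first entry in $P$ form the guarded relation $(P\circ_1\top)\circ_1\top$.
- (G3) For guarded $X$, the function $u\mapsto|\{z\in B_r(u):X(u,z)\}|_m$ is guarded. Its thresholds are the sets $(X\circ_j\top)\cap\mathrm{Obj}$ for $1\le j\le m$.
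- (G4) The value of a guarded relation on $\mathcal A\sqcup\mathcal B$ is the union of its values on $\mathcal A$ and $\mathcal B$, by induction on Definition 6.

Let $E\subseteq\{d\le r\}$ be a guarded relation that is, in every structure, an equivalence relation on a subset of the objects. Let $\#E$ be its number of classes. We call $\#E\ge j$ a **census sentence**. In particular, $|P|\ge j$ is a census sentence for each guarded set $P$. A **case** is a class of structures defined by a Boolean combination of census sentences.

**Lemma 7 (Clusters).** *Let $R$ be a guarded set, $m\ge1$, and $16\rho\le r$. The class of all structures splits into finitely many cases, in each of which $R$ is a disjoint union of at most two guarded sets. Throughout the case, each of these sets has one of the following forms:*

- *(a) any two balls of radius $\rho$ leave at least $m$ of its elements uncovered;*
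- *(b) it has a fixed number of elements, at most $3(m-1)$;*
- *(c) it has at least $m$ elements and diameter at most $14\rho$;*
- *(d) it is the domain of a guarded equivalence relation with exactly two classes, each with at least $m$ elements and diameter at most $14\rho$, and no ball of radius $\rho$ meets both.*

*Proof.* All balls in this proof have radius $\rho$. Call a ball *heavy* if it contains at least $m$ elements of $R$. Let $R_1$ consist of the elements of $R$ that lie in a heavy ball, and let $R_0=R\setminus R_1$. Both sets are guarded, and every ball contains fewer than $m$ elements of $R_0$.

Let $G$ be the reflexive graph on $R_1$ that joins elements at distance at most $2\rho$. Its powers $G^i$ for $i\le8$ are guarded and lie in $\{d\le r\}$. Call $z\in R_1$ *settled* if it has the same neighbors in $G^8$ as in $G^7$. These neighbors then form its whole component in $G$. The settled elements form a guarded set by (G3). The restriction $E$ of $G^7$ to this set is an equivalence relation in every structure.

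We claim that in any structure where $R$ violates (a),
$$|R_0|\le3(m-1),\qquad\text{all elements of }R_1\text{ are settled},\qquad \#E\le2.\tag{1}$$
Take balls $B$ and $B'$ that leave fewer than $m$ elements of $R$ uncovered. Each of $B$, $B'$, and the uncovered part contains at most $m-1$ elements of $R_0$, which gives the first bound.

Every heavy ball contains an element of $R_1\cap(B\cup B')$. Hence every vertex of $G$ is adjacent to a vertex of one of the two cliques $R_1\cap B$ and $R_1\cap B'$, and $G$ has at most two components. Vertices adjacent to the same clique are at most three steps apart, so a shortest path contains at most four of them. A shortest path thus has at most eight vertices, and all elements are settled. This proves (1).

Condition (1) is a Boolean combination of census sentences. Where it fails, $R$ has form (a). Where it holds, split further according to $|R_0|$ and $\#E$. Then $R_0$ has form (b), and the classes of $E$ are the components of $G$. Each class contains all elements of $R$ in some heavy ball and has diameter at most $7\cdot2\rho$. No ball meets two classes. So $R_1$ is empty or has form (c) or (d). ∎

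### Composition

The next definition is the invariant of our induction. Its second alternative is what lets the radius merely double at each quantifier.

**Definition 8 (Tame Functions).** A function $F$ from pairs to a finite set is **$\rho$-tame** on a class $\mathcal K$ of structures if two conditions hold. First, throughout $\mathcal K$, it agrees with a guarded function on the active pairs. Second, there are finitely many guarded sets, called *colors*, that partition the objects, such that each block $P\times Q$ of colors is, throughout $\mathcal K$, of one of two kinds:

- *sparse:* $F$ takes a fixed value, the *default* of the block, on its pairs at distance greater than $\rho$; or
- *compact:* $P\cup Q$ has diameter at most $8\rho$.

A relation is tame if its indicator is. Tameness is preserved by shrinking $\mathcal K$, increasing $\rho$, refining the colors, and taking converses. A pointwise combination of $\rho$-tame functions is $\rho$-tame. Indeed, after a common refinement, each block is compact or is sparse for all the functions.

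**Lemma 9 (Composition).** *Let $16\rho\le r$ and $m\ge1$, and let $X,Y$ be $\rho$-tame relations on a case $\mathcal K$. Then $\mathcal K$ splits into finitely many cases, on each of which*
$$(u,v)\mapsto|\{z: X(u,z)\land Y(z,v)\}|_m$$
*is $2\rho$-tame. Here $z$ ranges over all objects.*

*Proof.* Take common colors for $X$ and $Y$. For a color $R$, call $z\in R$ a *witness* for $(u,v)$ if $X(u,z)$ and $Y(z,v)$ hold. Let $c(u,v)$ be the number of witnesses, truncated at $m$. The function in the lemma is a pointwise combination of these functions, so we may fix $R$. For the same reason, we may split $R$ into guarded parts. Using a census sentence, we assume that $R$ is nonempty, as otherwise $c=0$.

We treat one block $P\times Q$ at a time, splitting $P$ and $Q$ into guarded parts as needed. At the end we take a common refinement of all the splits, and join the guarded descriptions of $c$ by (G2). Two observations are used repeatedly.

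- (I) On active pairs whose witnesses all lie in $B_r(u)\cap B_r(v)$, the function $c$ agrees with a guarded function, obtained with $\circ_1,\dots,\circ_m$. In particular, if $P\cup R\cup Q$ has diameter at most $16\rho$, the block is compact for $2\rho$ and we are done.
- (II) We are also done if $c$ agrees with a guarded function at distances up to $2\rho$, and is determined by guarded functions of $u$ and of $v$ at larger distances. Splitting $P$ and $Q$ by the values of those functions gives sparse blocks.

There are four situations, up to symmetry.

*1. Both $P\times R$ and $R\times Q$ are compact.* As $R$ is nonempty, $P\cup R\cup Q$ has diameter at most $16\rho$. Apply (I).

*2. $P\times R$ is sparse with default $a$, and $R\times Q$ is compact.* Let $P'$ consist of the $u\in P$ for which $B_\rho(u)$ meets $R$. Then $P'\cup R\cup Q$ has diameter at most $10\rho$, and (I) applies to $P'\times Q$. For $u\in P\setminus P'$,
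$$c(u,v)=a\cdot|\{z\in R:Y(z,v)\}|_m .$$
This is a guarded function of $v$ because $R\subseteq B_r(v)$. Apply (II).

*3. Both blocks are sparse, with default $0$ for $X$ and default $b$ for $Y$.* All witnesses lie in $B_\rho(u)$. If $d(u,v)\le2\rho$, they also lie in $B_{3\rho}(v)$, and (I) describes $c$. If $d(u,v)>2\rho$, then
$$c(u,v)=b\cdot|\{z\in R\cap B_\rho(u):X(u,z)\}|_m .$$
Apply (II).

*4. Both blocks are sparse with default $1$.* Let
$$M(u)=\{z\in R:\neg X(u,z)\},\qquad M'(v)=\{z\in R:\neg Y(z,v)\}.$$
These sets lie in $B_\rho(u)$ and $B_\rho(v)$, so membership in them is given by guarded relations. We have $c(u,v)=|R\setminus(M(u)\cup M'(v))|_m$. By Lemma 7, we may assume that $R$ has one of the forms (a)–(d).

(a) Here $c=m$.

(b) The size of $R$ is fixed, and
$$c(u,v)=\min\big(m,\ |R|-|M(u)|-|M'(v)|+|M(u)\cap M'(v)|\big).$$
The three variable terms are bounded by $|R|$, and hence guarded. The last one vanishes if $d(u,v)>2\rho$. Apply (II).

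(c) Let $P'$ and $Q'$ consist of the elements of $P$ and $Q$ within distance $\rho$ of $R$. Then $P'\cup R\cup Q'$ has diameter at most $16\rho$, and (I) applies to $P'\times Q'$. On $P'\times(Q\setminus Q')$ we have $c=|R\setminus M(u)|_m$, which is guarded because $R\subseteq B_{15\rho}(u)$. The block $(P\setminus P')\times Q'$ is symmetric, and $c=m$ on the remaining block. Apply (II) to these three blocks.

(d) If $M(u)$ or $M'(v)$ is empty, an entire class consists of witnesses, and $c=m$. After splitting $P$ and $Q$, assume that both are nonempty. Let $K(u)$ and $K'(v)$ be the classes that contain them. The relation $z\in K(u)$ is the composition of $M$ with the equivalence relation, so it is guarded and lies in $\{d\le15\rho\}$. The same holds for $K'$. After another split, the numbers
$$\delta=|K(u)\setminus M(u)|_m,\qquad \delta'=|K'(v)\setminus M'(v)|_m$$
are therefore constant on the block.

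If $K(u)=K'(v)$, the other class gives $c=m$. Otherwise $c=\min(m,\delta+\delta')$. So if $\delta+\delta'\ge m$, then $c=m$ on the whole block. If $\delta+\delta'<m$, then $K(u)=K'(v)$ iff $M(u)$ meets $M'(v)$, because each class has at least $m$ elements. This condition is guarded, and it is false when $d(u,v)>2\rho$. Apply (II). ∎

**Theorem 10 (Normal Form).** *Let $r=2^{q+3}$, and let $\varphi(x,y)$ be a $C_3$ formula of depth at most $q$. The class of all structures splits into finitely many cases, on each of which $\varphi$ is $2^q$-tame. If $\varphi$ is counting-free, so are all the guarded relations involved, including those in the census sentences.*

*Proof.* We show by induction on $i\le q$ that formulas with at most two free variables and depth at most $i$ are $2^i$-tame on finitely many cases. Renaming variables at most replaces a relation by its converse. Atoms are $1$-tame with sparse blocks, and Boolean connectives preserve tameness.

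It remains to treat $\exists^{\ge m}z\,\psi$ of depth $i$. The formula $\psi$ is a Boolean combination of atoms and quantified formulas of depth less than $i$. Each of these has at most two free variables. Divide them into three groups, with free variables in $\{x,y\}$, $\{x,z\}$, and $\{z,y\}$, respectively.

For a truth assignment $\alpha$ to the second group, let $X_\alpha(x,z)$ say that $\alpha$ gives the actual truth values. Define $Y_\beta(z,y)$ likewise for the third group. After a common refinement of cases, all these relations are $2^{i-1}$-tame. For given $u$ and $v$, each $z$ realizes exactly one pair $(\alpha,\beta)$. So the truth of $\exists^{\ge m}z\,\psi$ is determined by the first group and by the numbers
$$|\{z:X_\alpha(u,z)\land Y_\beta(z,v)\}|_m .$$
Lemma 9 applies to these numbers because $16\cdot2^{i-1}\le r$.

For $m=1$, a set of form (b) is empty, and Lemmas 7 and 9 introduce only $\circ_1$. This proves the last claim. ∎

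## From the Normal Form to Networks

Fix $t$, the aggregation, and the type of network, plain or gated. A **feature** is a real function on active pairs that, for one network and all sufficiently large $i$, equals a fixed coordinate of $\mathbf f_i$ in all structures. Let $\mathrm{clip}(x)=\mathrm{ReLU}(x)-\mathrm{ReLU}(x-1)$.

**Lemma 11 (Features).** *Features are closed under pointwise ReLU MLPs and, in gated networks, under products. If for each predicate and position the message is a one-hidden-layer ReLU function of features at the arguments, then the aggregate is a feature.*

*Proof.* Run the given networks in disjoint coordinates, and add a coordinate for each new unit, output, or aggregate. Since $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$, one hidden layer can compute affine maps. In particular, $\mathrm{MLP}_U$ can cancel the residual term. Each new coordinate is thus overwritten in every layer, and is correct one layer after its inputs are. Products follow from $ab=a\,\mathrm{ReLU}(b)-a\,\mathrm{ReLU}(-b)$. ∎

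Aggregating constant messages gives the *flag* $\min(1,\mathrm{agg}(1)-\mathrm{agg}(0))$, which is $1$ on active pairs and $0$ on the others. With it, any 0/1 feature can be extended to the inactive pairs by either constant.

For the rest of this section, aggregation is the smooth maximum. The difficulty is that irrelevant messages also contribute to the aggregate, and their number is unbounded. We therefore prove more than that $[X]$ is a feature.

**Lemma 12 (Guarded Relations).** *If $X$ is guarded and $\ell\ge0$ is a feature, then $\ell\cdot[X]$ is a feature of gated networks. If $X$ is counting-free, the same holds for plain networks.*

*Proof.* Let $\lambda$ be the aggregate of all-zero messages, so that $\lambda(e)$ is the logarithm of the number of messages to $e$. Call a message to $e$ *muted* if it is at most $-\ell(e)-\lambda(e)$. Any message can be muted, because its receiver is an argument of its atom. If $c$ messages are $0$ and all the others are muted, the aggregate $h$ satisfies
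$$c\le \exp(h)\le c+\exp(-\ell).\tag{2}$$
Thus $h\ge0$ if $c\ge1$, and $h\le-\ell$ if $c=0$. It follows that
$$\mathrm{ReLU}\big(\ell+\min(h,0)\big)=\ell\cdot[c\ge1].\tag{3}$$

We use induction on $X$, for all $\ell$ at once. Each relation in Definition 6(1) consists of the pairs that occupy certain positions in the atoms of certain predicates. For $\{d\le1\}$, these are all positions of all predicates other than $\triangle$. Send $0$ to those positions, mute the other messages, and apply (3). For Boolean operations, use $\min(\ell[X],\ell[Y])$ and $\ell-\ell[X]$.

For a composition, first let each atom $\triangle((u,z),(z,v),(u,v))$ send $(\ell+\lambda)(u,v)$ to its three arguments, and let the other atoms send $0$. The aggregate $\ell'$ is nonnegative. For each such atom, both $\ell'(u,z)$ and $\ell'(z,v)$ are at least $(\ell+\lambda)(u,v)$. By the induction hypothesis applied to $\ell'$, the atom can next send to its third position the message
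$$-\ell'(u,z)\,[\neg X(u,z)]-\ell'(z,v)\,[\neg Y(z,v)].$$
This message is $0$ if $X(u,z)$ and $Y(z,v)$ hold, and is muted otherwise. Mute all other messages. Then (2) holds, with $c$ the count in Definition 6(3), and (3) gives $\ell\cdot[X\circ_1Y]$.

For $m>1$, carry out this construction with the constant feature $1$ in place of $\ell$. Then $h\ge\log m$ if $c\ge m$, and $h\le\log(m-\frac12)$ otherwise. Clipping an affine function of $h$ gives $[X\circ_mY]$. Multiplying by $\ell$ completes the proof, and is the only use of gates. ∎

**Lemma 13 (Census Sentences).** *For each census sentence $\#E\ge j$ with $j\ge1$, there is a feature $w$ of gated networks such that*
$$[\#E\ge j]=\mathrm{clip}\Big(2\Big(\sum_uw(u,u)-j+1\Big)\Big).$$
*If $E$ is counting-free, plain networks suffice.*

*Proof.* Let $\varepsilon=1/(6j)$. Take the final aggregation in the construction for $E\circ_1E$ above, with the constant $\ell=\log(1/\varepsilon)$. Each pair $(u,u)$ receives exactly one message from an $\mathrm{Obj}$ atom. Replace this message by $\log\varepsilon$ to get an aggregate $h_1$, and by $\log(2\varepsilon)$ to get $h_2$. At $(u,u)$, write $Z=\exp(h_1)$, so that $\exp(h_2)=Z+\varepsilon$. Then
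$$g=\frac{h_2-h_1}{\varepsilon}=\frac{\log(1+\varepsilon/Z)}{\varepsilon}\in\Big[\frac1{Z+\varepsilon},\frac1Z\Big].$$
If $u$ lies in a class of size $n$, then $n\le Z\le n+2\varepsilon$, and hence $(1-3\varepsilon)/n\le g\le1/n$.

Let $w=\min(g,[E])$. At $(u,u)$ it equals $g$ if $u$ is in the domain of $E$, and is exactly $0$ otherwise. Summing class by class gives
$$(1-3\varepsilon)\,\#E\ \le\ \sum_uw(u,u)\ \le\ \#E .$$
The sum is at least $j-\frac12$ if $\#E\ge j$, and at most $j-1$ otherwise. ∎

**Proof of Theorem 2.** For $t=q+4$ we have $r=2^{q+3}$, so Theorem 10 applies to each $\varphi\in\mathcal D$. By Lemmas 11–13, one network provides the flag, the indicators of all the colors and guarded relations for all the cases, and the features $w$ for all the census sentences. It is plain if $\mathcal D$ is counting-free.

The decoder obtains from $\mathbf s$ the truth values of the census sentences, which identify the case. If $(u,v)$ is active, the truth value of $\varphi(u,v)$ is the coordinate of $\mathbf f(u,v)$ associated with that case. Otherwise $d(u,v)>2r>8\cdot2^q$, so the block of $(u,v)$ is sparse and $\varphi(u,v)$ is its default. The block is read from $\mathbf f(u,u)$ and $\mathbf f(v,v)$. The answer is thus a function of finitely many exact bits, which a ReLU MLP can compute.

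If $\varphi$ is a sentence, then in each case it holds iff the diagonal of its guarded relation is nonempty. This is another census sentence, which we include in the network. The truth value of $\varphi$ is then obtained from $\mathbf s$ alone. ∎

## Local Formulas

For a local formula, we are free to add components to the structure. This removes the need for census sentences.

**Proof of Theorem 4.** Each of statements 3 and 4 implies statement 1.

*1 implies 2.* No atom contains objects from both parts of $\mathcal A\sqcup\mathcal B$, so adding $\mathcal B$ does not change the embeddings of the pairs in $\mathcal A$. Pairs at infinite distance receive no messages, so they all have the same embedding.

*2 implies 3.* Let $r=2^{q+1}$. For a structure $\mathcal B$, let $\mathcal K_{\mathcal B}$ be the class of structures of the form $\mathcal A\sqcup\mathcal B$. We claim that every formula of depth $i\le q$, with at most two free variables, is $2^i$-tame on some $\mathcal K_{\mathcal B}$ with only sparse blocks.

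Repeat the induction of Theorem 10. Finitely many choices of $\mathcal B$ can be replaced by their disjoint union, since this only shrinks the class. Only situations 3 and 4 of Lemma 9 arise. Situation 3 needs only $3\rho\le r$, and produces sparse blocks. In situation 4, if $R$ is empty in every structure, then $c=0$. Otherwise, add to $\mathcal B$ another $m+2$ copies of a structure in which $R$ is nonempty. By (G4), at least $m$ elements of $R$ are then at infinite distance from both $u$ and $v$, so $c=m$. This proves the claim.

Apply the claim to $\varphi$. By (L1) and (G4), $\varphi$ agrees with one guarded relation on the active pairs of every structure $\mathcal A$. Now let $(u,v)$ be inactive, so that $d(u,v)>2r\ge2^q$. Add to $\mathcal A\sqcup\mathcal B$ a second copy of $\mathcal A$, and let $v'$ be the copy of $v$. The pairs $(u,v)$ and $(u,v')$ lie in the same block, and both take its default. By (L1), the value of $\varphi(u,v)$ in $\mathcal A$ is therefore the constant in (L2). Lemma 12 and the flag now give a coordinate equal to $[\varphi]$ on all pairs.

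*2 implies 4.* Let $r=2^{q-1}$. For relations $X$ and $Y$, define
$$\alpha(u)=|\{z\in B_r(u):X(u,z)\}|,$$
$$\gamma(u,v)=|\{z\in B_r(u)\cap B_r(v):X(u,z)\land Y(z,v)\}|.$$
Extend Definition 6 with the operation that returns the active pairs satisfying $\alpha(u)-\gamma(u,v)\ge m$, and with its mirror image. Facts (G1)–(G4) remain true.

The preceding argument now needs only $\rho\le r$. The one step to revisit is situation 3 at distances up to $2\rho$. If $b=0$, all witnesses lie in $B_\rho(u)\cap B_\rho(v)$, and ordinary composition suffices. If $b=1$, the witnesses are the $z\in R\cap B_\rho(u)$ with $X(u,z)$, except for those in $B_\rho(v)$ with $\neg Y(z,v)$. The new operation counts exactly these.

It remains to show that the indicators of the extended class are features of plain sum networks. All messages not mentioned below are $0$. For a basic relation, send $1$ to the relevant positions and clip the sum. Boolean operations are pointwise. The following messages go to the third position of $\triangle((u,z),(z,v),(u,v))$.

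- The message $\mathrm{ReLU}([X(u,z)]+[Y(z,v)]-1)$ sums to $\gamma(u,v)$. Then $[X\circ_mY]=\mathrm{clip}(\gamma-m+1)$.
- The message $\mathrm{ReLU}([X(u,z)]+[u=v]-1)$ sums to a feature $\alpha_0$ that is $\alpha(u)$ at $(u,u)$ and $0$ off the diagonal.
- The message $\alpha_0(u,z)$ sums to a feature $\alpha_1$ with $\alpha_1(u,v)=\alpha(u)$ whenever $d(u,v)\le r$.
- The message $\mathrm{clip}(\alpha_1(u,z)-\gamma(u,v)-m+1)$ equals $[\alpha(u)-\gamma(u,v)\ge m]$ for every $z$. Each active pair receives at least one such message, so clipping the sum gives the new operation.

The mirror image is symmetric. ∎

The theorem also gives a guarantee for the activation $\mathrm{Mish}(x)=x\tanh(\log(1+e^x))$.

**Corollary 14 (Mish Networks).** *Let $\varphi$ be local and counting-free, of depth at most $q\ge1$, and let $\eta>0$. Some smooth-maximum network in R-GNN[$q+2$] with one-hidden-layer Mish MLPs has a coordinate within $\eta$ of $[\varphi]$ on all pairs of all structures.*

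*Proof.* The function $\mathrm{Mish}-\mathrm{ReLU}$ is continuous and vanishes at $\pm\infty$, so it is bounded. In the plain network above, replace each $\mathrm{ReLU}(x)$ by $\mathrm{Mish}(\kappa x)/\kappa$. Each MLP changes by $O(1/\kappa)$, uniformly in its input. ReLU MLPs are Lipschitz, and the smooth maximum is 1-Lipschitz in the maximum norm for any number of messages. The error after $L$ layers is therefore $O(1/\kappa)$, independently of the structure. ∎

## Limits of the Model

**Proof of Theorem 5.**

*Part 1.* Let $\pi_0=\mathrm{Adj}(x,y)$ and $\pi_{i+1}=\exists z[\pi_i(x,z)\land\pi_i(z,y)]$, with variables reused. The formula $\pi_q$ is local, has depth $q$, and asserts a directed walk of length $2^q$. On the directed cycle with objects $0,\dots,2^{q+2}-1$, it holds for $(0,2^q)$ and fails for $(2^q,0)$. If $t<q$, both pairs are inactive. All diagonal embeddings are equal by symmetry. So the two pairs have the same embedding and give the decoder the same input.

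*Part 2.* Let $\mathcal A_n$ have $n$ objects, with $\mathrm{Adj}$ true for all pairs, including loops. Let $o$ be an object that occurs in no $\mathrm{Adj}$ atom. The sentence
$$\exists x\exists y[\mathrm{Adj}(x,x)\land \mathrm{Adj}(y,y)\land\neg \mathrm{Adj}(x,y)]$$
is false in $\mathcal A_n\sqcup\{o\}$ and true in $\mathcal A_n\sqcup\mathcal A_n\sqcup\{o\}$.

In each layer, $\mathcal A_n$ has one diagonal and one off-diagonal embedding. Each pair receives a bounded number of kinds of messages, with multiplicities polynomial in $n$. Sums, maxima, and ReLU preserve the property of being a polynomial in $n$ for large $n$. By induction on the layers, the contribution $n\,\mathbf f(u,u)$ of $\mathcal A_n$ to $\mathbf s$ is eventually a vector of polynomials without constant terms.

Consider the decoder at $(o,o)$. For large $n$, each input has values $a+P(n)$ and $a+2P(n)$ in the two structures, where $a$ is a constant and $P$ is a polynomial with $P(0)=0$. Affine maps preserve this form. So does ReLU, since either $P=0$ or the two values eventually have the same sign. The output therefore has this form too. Being $0$ on the first structure for all large $n$ forces $a=0$ and $P=0$. It is then also $0$ on the second structure, where the sentence is true.

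*Part 3.* Take $\varphi(x)=\exists y[\mathrm{Adj}(x,y)\land\exists^{\ge4}z\,\mathrm{Adj}(y,z)]$. For $n\ge3$, let $T_n$ be the tree whose root has $n$ children with three leaves each, with edges directed away from the root. Obtain $T'_n$ by adding a fourth leaf to one branch, and call the objects of that branch *special*. The formula is false at the root of $T_n$ and true at the root of $T_n'$.

The *shape* of a tuple of objects records the depths of its entries and of their pairwise lowest common ancestors. It determines distances and atoms. In $T_n$, pairs of the same shape have the same embedding by symmetry. We claim that, in each fixed layer, the embedding of a pair in $T'_n$ differs from that of its shape in $T_n$ by $O(1)$, and by $O(1/n)$ if the pair has no special object.

Group the messages to a pair by predicate, position, and the shape of the atom's underlying tuple. A group is a single message, or corresponds to the choices of one further object. Its size in $T_n'$ is between one and two times its size in $T_n$. Suppose that the pair has no special object. A group that involves special objects then ranges over the branches not used by the pair. It has at least $n-2$ messages, at most four of which involve special objects, and its size exceeds that in $T_n$ by at most one. All other groups have equal sizes in the two trees.

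Assume the claim for one layer. The MLPs are Lipschitz, so each message differs from its counterpart in $T_n$ by $O(1)$, and by $O(1/n)$ if its atom has no special object. In $T_n$, all messages of a group are equal. The sum of exponentials of each group therefore changes by a factor $\Theta(1)$, and by a factor $1+O(1/n)$ if the receiver has no special object. Adding the groups, taking logarithms, and applying the update proves the claim for the next layer. It is trivial for inactive pairs.

In $T_n\sqcup T'_n$, the decoder's inputs at the diagonal pairs of the two roots thus differ by $O(1/n)$, since $\mathbf s$ is common to both. The decoder is Lipschitz, so its outputs cannot differ by $1$ for all $n$. ∎

## Conclusions

With one final additive readout, R-GNN[$t$] captures every $C_3$ formula $\varphi(x,y)$ over unary and binary predicates, with no messages beyond those of the original architecture. Its pair embeddings alone compute exactly the local $C_3$ formulas. All the remaining information reduces to counting the classes of locally defined equivalence relations, which the smooth maximum and the readout do together.

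Three questions remain open. The least $t$ that suffices for decoding all formulas of depth $q$ lies between $q$ and $q+4$, and we do not know its exact value. We do not know how small the embedding dimension can be. Finally, Lemma 13 relies on the exact zeros of ReLU, and we do not know whether Theorem 2 has an approximate version for Mish networks.
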